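\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\PC}{\mathcal{PC}}
\newcommand{\Lp}{\mathcal L}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Event-Triggering with Finite Gain from Unfiltered\\ Measurement Noise, and Sharp Rates for Linear Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Event-triggered controllers that transmit raw measurements can be protected against noise by a fixed threshold or a waiting time, but the resulting guarantees involve the peak, the derivative or the sampled values of the noise. We show that the choice of transmission times alone can give a finite gain from the noise energy. We present a local triggering rule for zero-order holds with a global minimum inter-event time $\tau$, valid for all piecewise continuous noise, bounded or not. For distributed nonlinear systems satisfying a dissipation inequality with quadratic growth conditions, it ensures set stability and a finite $\Lp_2$-gain. If the sampling error enters this inequality linearly, the gain bound tends to that of the analog loop as $\tau\to0$. For every stable linear loop that uses its measurements, and $2\le p\le\infty$, we determine the best $\Lp_p$-gain from the inputs to the deviation from the analog loop, over all deterministic causal rules. For small $\tau$ it has order $\tau^{1/(q+d)}$, where $1/p+1/q=1$, $d=1$ if every sensor acts through a matrix of rank at most one, and $d=2$ otherwise. For $p<\infty$, predetermined schedules that use the measurements have infinite gain. We also characterize, for bounded inputs and finite horizons, the nonlinear loops that local rules can reproduce when noise enters only through the network.
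\end{abstract}

\section{Introduction}
In event-triggered control (ETC), a sensor decides from its own measurements when to transmit; see, e.g., \cite{HJT,Tabuada,Girard}. The usual design route is emulation. A controller is first designed for the \emph{analog loop}, in which measurements are available continuously. Each packet then carries the current measurement, the receiver holds it, and only the transmission times remain to be designed. They should preserve the properties of the analog loop and respect a positive minimum inter-event time (MIET).

Measurement noise puts these goals in conflict, since arbitrarily small noise can destroy the MIET of standard rules \cite{BH}. Finite $\Lp_p$-gains are available for process disturbances \cite{Dolk,GM}. For measurement noise, the estimates also involve its derivative \cite{Abdelrahim} or its values at the sampling instants \cite{SF}. Scheres, Postoyan and Heemels \cite{SPH} removed the derivative from the input-to-state estimates, in a framework covering distributed nonlinear systems and set stabilization. Their rules use a known noise bound $\overline w$, ignore sampling errors up to $2\overline w$, and give practical stability. For example, an integrator may rest at distance $2\overline w$ from the origin even when the actual noise is zero. They observe that a waiting time removes this offset, which leaves an estimate in terms of the peak of the noise. Neither variant bounds the output energy by the noise energy, as an $H_\infty$ design does for the analog loop.

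There is a classical reason to doubt that such a bound exists. The ideal sampler is unbounded on $\Lp_p$ for $p<\infty$, because a short spike at a sampling instant is held until the next one \cite{CF}. The standard remedy is to transmit the output of an anti-aliasing filter. The spiking architecture of \cite{Petri} also changes what is transmitted, and gives practical stability with an adjustable offset. Random sampling avoids aliasing in a statistical sense \cite{SS}. We ask whether a deterministic choice of times suffices, with the controller, the packets and the hold left unchanged, and how much is lost by imposing a MIET $\tau$. We obtain three results.

\begin{enumerate}
\item A quadratic local rule with two first-order filters gives a global MIET and a finite $\Lp_2$-gain from the noise alone, under a dissipation inequality with quadratic growth conditions. The noise may be unbounded and nowhere differentiable. If the sampling error enters the inequality linearly, the analog gain bound is recovered as $\tau\to0$ (Theorem~\ref{thm:gain}).
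\item For every stable linear loop and $2\le p\le\infty$, we find the order in $\tau$ of the smallest induced $\Lp_p$ distance to the analog loop (Theorem~\ref{thm:rate}). The lower bound covers all deterministic causal rules, including centralized ones with unlimited memory. For $p=2$ the order is $\tau^{1/3}$ for scalar sensors and $\tau^{1/4}$ once a sensor acts with rank two or more. Predetermined schedules that use the measurements are at infinite distance for $p<\infty$.
\item For bounded inputs and finite horizons, and when noise enters only through the network, local rules can reproduce a nonlinear analog loop if and only if its vector field is additive across sensors (Theorem~\ref{thm:add}). No growth condition is needed here.
\end{enumerate}

We are not aware of an earlier finite $\Lp_2$-gain from continuous-time noise alone for raw samples with a positive MIET. The unlimited advantage over time-triggering contrasts with the negative result of \cite{AH}, which concerns process disturbances in discrete time.

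Several ingredients are classical. Feeding back an accumulated error is the principle of $\Sigma\Delta$ modulation \cite{Inose}, and the integrated error is also central in \cite{Petri}. Choosing an action by its inner product with that error goes back to Blackwell \cite{Blackwell}. We also use timer-dependent Lyapunov functions \cite{CTN} and the doubling trick \cite{CBL}. The difficulty here is that the sensor cannot choose the value that it sends. It can only accept or decline what the noise offers, and each acceptance leaves it unable to react for a time $\tau$.

Sections~\ref{sec:pre} and~\ref{sec:prob} give the notation and the problem. Section~\ref{sec:model} introduces the triggering rule, Section~\ref{sec:main} states the main results, and Section~\ref{sec:cases} treats case studies. Section~\ref{sec:end} concludes. The main proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}
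The Euclidean norm and inner product are $|\cdot|$ and $\ip\cdot\cdot$, and $|x|_\A$ is the distance from $x$ to a non-empty closed set $\A$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. The set $\PC$ consists of the right-continuous signals on $[0,\infty)$ that have left limits and finitely many discontinuities in each bounded interval. We write $\|\cdot\|_{p,T}$ for the $\Lp_p$ norm on $[0,T]$, and $q$ for the exponent with $1/p+1/q=1$. The Jacobian of $h$ is $\partial h$.

\section{Problem formulation}\label{sec:prob}
We use the architecture of \cite{SPH} with zero-order holds. Let $x\in\R^{n}$ collect all plant and controller states. There are $N$ sensors, and
\begin{equation}\label{eq:sys}
\dot x=F(x,\nu,\hat y),\qquad \tilde y_i=g_i(x)+w_i,\quad i=1,\dots,N .
\end{equation}
The input $\nu=(v,w)\in\PC$ consists of the process disturbance $v$ and the measurement noise $w$. The map $F$ is locally Lipschitz and $g$ is continuously differentiable. Symbols without the index $i$ denote stacked vectors. The signal $\hat y_i(t)$ is the value of $\tilde y_i$ at the last transmission of sensor $i$ in $[0,t]$, or a given initial value $\hat y_i^0$ if there has been none. The analog loop is
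\begin{equation}\label{eq:analog}
\dot x^\circ=f(x^\circ,\nu):=F(x^\circ,\nu,g(x^\circ)+w),\qquad x^\circ(0)=x(0).
\end{equation}

\begin{definition}
An \emph{event-triggering mechanism} (ETM) with MIET $\tau>0$ assigns to each $\tilde y\in\PC$ sets $\mathcal T_1,\dots,\mathcal T_N\subset[0,\infty)$ of transmission times. Distinct points of each $\mathcal T_i$ are at least $\tau$ apart, and $\mathcal T_i\cap[0,t]$ depends only on $\tilde y$ on $[0,t]$. The ETM is \emph{local} if each $\mathcal T_i$ depends only on $\tilde y_i$. It is \emph{time-triggered} if the sets do not depend on $\tilde y$.
\end{definition}

In the terminology of \cite{SPH}, $\tau$ is a global individual MIET. Solving \eqref{eq:sys} from one transmission to the next gives a unique maximal solution, which is complete unless $x$ escapes in finite time. Our objective is a local ETM for which \eqref{eq:sys} inherits the gain properties of \eqref{eq:analog} for all $\nu\in\PC$, with $\tau$ as large as possible.

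\section{Hybrid model}\label{sec:model}
Sensor $i$ monitors $s_i:=\psi_i(\tilde y_i)$ and $\hat s_i:=\psi_i(\hat y_i)$, where $\psi_i$ is a continuous map. Typically $\psi_i$ is the identity, or a nonlinearity through which the controller uses $\hat y_i$. The packets always carry $\tilde y_i$ itself. We call $e_i:=\hat s_i-s_i$ the sampling error, and drop the index $i$ for the rest of this section.

Choose a bandwidth $a>0$, an accuracy $\eps\in(0,\frac12]$ and an optional threshold $c\ge0$. The sensor runs the filters
\begin{equation}\label{eq:flow}
\dot m=a(s-m),\qquad \dot\zeta=a(e/\eps-\zeta),\qquad m(0)=\psi(\hat y^0),\quad\zeta(0)=0,
\end{equation}
whose states do not jump. Put $r:=s-m$ and $h:=\hat s-m$, so that $e=h-r$. The jumps, i.e., the transmissions, occur at the times
\begin{equation}\label{eq:rule}
\begin{gathered}
t_{k+1}:=\min\{t\ge t_k+\tau:\Psi(t)\le0\},\qquad \tau:=\frac{\eps^4}{4a},\\
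\Psi:=c+2|r|^2+\tfrac12|\zeta|^2-|h|^2-\tfrac1\eps\ip\zeta e .
\end{gathered}
\end{equation}
Here $t_0:=-\tau$, and $\Psi$ is evaluated with the value held before the transmission. By right-continuity, the minimum exists whenever the set is non-empty.

The term $\ip\zeta e$ calls for a transmission only if the new sample counteracts the accumulated error. The term $2|r|^2$ makes the sensor decline outliers, and $-|h|^2$ makes it replace an outlier that it is holding. In particular, a very large spike in the noise prevents a transmission, whereas it causes one under threshold rules.

\begin{lemma}\label{lem:key}
For every $s\in\PC$, the rule \eqref{eq:flow}, \eqref{eq:rule} admits a function $U$ with $U(0^-)=0$ and $\frac38|\zeta|^2\le U\le|\zeta|^2+\frac14|h|^2$ that decreases by at least $\eps^2c/4$ at each jump and satisfies, almost everywhere,
\begin{equation}\label{eq:U}
\dot U/a\le-\tfrac14|\zeta|^2-\tfrac12|h|^2+\tfrac52|r|^2+c .
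\end{equation}
Moreover, for every locally absolutely continuous signal $\bar s$, the function $Z:=U+3|\bar s-m|^2$ satisfies
\begin{equation}\label{eq:Z}
\dot Z/a\le-\tfrac14Z-\tfrac18|e|^2+3|s-\bar s|^2+\tfrac6{a^2}|\dot{\bar s}|^2+c .
\end{equation}
\end{lemma}

We will take for $\bar s$ the noise-free output, so that \eqref{eq:Z} contains the noise but not its derivative. Note also that \eqref{eq:flow} gives
\begin{equation}\label{eq:small}
e=\eps(\zeta+\dot\zeta/a),
\end{equation}
while the bounds on $\zeta$ in Lemma~\ref{lem:key} do not depend on $\eps$. Thus $e$ need not be small, but its effect after one integration is of order $\eps$.

\section{Main results}\label{sec:main}
\subsection{Main assumption}
Let $z=z(x)$ be a continuous performance output and $\A\subset\R^n$ a non-empty closed set.

\begin{assumption}\label{ass}
The maps $\psi_i$ are continuously differentiable and $1$-Lipschitz. There exist continuously differentiable $V$ and $\lambda$, a continuous $H$, functions $\alpha,\underline\alpha,\overline\alpha\in\mathcal K_\infty$, and constants $\gamma,\beta\ge0$ and $K\ge1$ such that, for all $x,\nu,\hat y$, with $e:=\psi(\hat y)-\psi(g(x)+w)$ and $\Theta:=H(x)+|\nu|^2+|e|^2$,
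\begin{itemize}
\item[i)] $\underline\alpha(|x|_\A)\le V(x)\le\overline\alpha(|x|_\A)$ and $H(x)\ge\alpha(|x|_\A)$;
\item[ii)] $\ip{\nabla V}{F}\le-H-|z|^2+\gamma^2|\nu|^2+\ip{\lambda(x)}{e}+\beta|e|^2$;
\item[iii)] $|\lambda|^2\le K\min\{V,H\}$, \ $|\partial\lambda\,F|^2\le K\Theta$ \ and \ $|\partial(\psi\circ g)F|^2\le K\Theta$.
\end{itemize}
\end{assumption}

For $e=0$, items i) and ii) say that the analog loop stabilizes $\A$ and has $\Lp_2$-gain at most $\gamma$ from $\nu$ to $z$. If $F$ is affine in $e$ with a coefficient depending only on $x$, item ii) can be written with $\beta=0$. Other couplings are covered by the term $\beta|e|^2$. Item iii) contains the growth conditions. Examples are given in Section~\ref{sec:cases}.

\subsection{Finite gain for nonlinear loops}
\begin{theorem}\label{thm:gain}
Suppose Assumption~\ref{ass} holds, and let every sensor use \eqref{eq:flow}, \eqref{eq:rule} with
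\[
a\ge10\sqrt K,\qquad \theta:=100K(\eps+\beta/a^2)<1 .
\]
Put $\rho:=16\beta+32K\eps$ and $e_0:=|\hat y^0-g(x(0))|$. Then, for all initial conditions, all $\nu\in\PC$ and all $T$ in the domain of the solution,
\begin{equation}\label{eq:L2}
\|z\|_{2,T}^2\le V(x(0))+\tfrac{3\rho}{a}e_0^2+(\gamma^2+\theta)\|\nu\|_{2,T}^2+48\beta\|w\|_{2,T}^2+\rho NcT .
\end{equation}
Moreover, there are $\bar\beta\in\mathcal{KL}$ and $\bar\gamma\in\mathcal K_\infty$, independent of the solution, such that
\begin{equation}\label{eq:ISS}
|x(T)|_\A\le\bar\beta(|x(0)|_\A+e_0,T)+\bar\gamma(\|\nu\|_{\infty,T}^2+c).
\end{equation}
Solutions are complete if $\A$ is compact or $F$ is globally Lipschitz.
\end{theorem}

No parameter depends on the noise. For $c=0$, \eqref{eq:L2} is a finite $\Lp_2$-gain estimate and \eqref{eq:ISS} has no offset. If also $\beta=0$, the gain is at most $(\gamma^2+100K\eps)^{1/2}$, which tends to $\gamma$ as $\tau\to0$. Dividing \eqref{eq:L2} by $T$ bounds the average power of $z$ by that of the inputs. This applies path by path to, e.g., Ornstein--Uhlenbeck noise, which is neither bounded nor differentiable.

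\begin{remark}
The threshold in \cite{SPH} must exceed a level set by $2\overline w$. Here any $c\ge0$ is allowed, and $c>0$ limits the traffic. By Lemma~\ref{lem:key}, a sensor then transmits at most
\[
\frac{\eps^2}{\tau}\Big(T+\frac{5}{2c}\|r\|_{2,T}^2\Big)
\]
times in $[0,T]$. If $c$ is comparable to the average power of $r$, this is a fraction of order $\eps^2$ of the traffic of periodic sampling with period $\tau$.
\end{remark}

\subsection{Sharp rates for linear loops}
We now ask whether the relation $\eps\sim\tau^{1/4}$ can be improved. Consider
\begin{equation}\label{eq:lin}
\dot x=Ax+\sum_{i=1}^NB_i\hat y_i+D\nu,\qquad \tilde y=Cx+w,\qquad x(0)=0,\quad\hat y^0=0,
\end{equation}
where $B:=[B_1\ \cdots\ B_N]\neq0$ and $A_c:=A+BC$ is Hurwitz. For a given ETM, let $\G_p\in[0,\infty]$ be the infimum of all $\Gamma\ge0$ for which there is a constant $b$ with
\[
\|x-x^\circ\|_{p,T}\le\Gamma\|\nu\|_{p,T}+b\qquad\text{for all }\nu\in\PC\text{ and }T\ge0 .
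\]

\begin{theorem}\label{thm:rate}
Consider \eqref{eq:lin}, let $p\in[2,\infty]$, and put $d:=\min\{2,\max_i\operatorname{rank}B_i\}$. There exist $k_1,k_2,\tau_0>0$, depending only on the system and on $p$, such that for all $\tau\in(0,\tau_0]$:
\begin{itemize}
\item[i)] some local ETM with MIET $\tau$ has $\G_p\le k_2\,\tau^{1/(q+d)}$;
\item[ii)] every ETM with MIET $\tau$, local or not, has $\G_p\ge k_1\,\tau^{1/(q+d)}$;
\item[iii)] if $p<\infty$, every time-triggered ETM under which some sensor with $B_i\ne0$ transmits has $\G_p=\infty$.
\end{itemize}
\end{theorem}

The optimal orders in the two main cases are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & all $B_i$ of rank $\le1$ & some $B_i$ of rank $\ge2$\\ \hline
energy ($p=2$) & $\tau^{1/3}$ & $\tau^{1/4}$\\
peak ($p=\infty$) & $\tau^{1/2}$ & $\tau^{1/3}$\\ \hline
\end{tabular}
\end{center}
The proof explains the exponent. The noise can force about $R^{-d}$ transmissions on a rule that keeps the integrated sampling error below $R$. The sensor is then unable to react for a total time $\tau R^{-d}$. During that time, noise of unit $\Lp_p$ norm can add an error $(\tau R^{-d})^{1/q}$, which is below $R$ only if $\tau\le R^{q+d}$.

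\subsection{Nonlinear loops without growth conditions}
Theorem~\ref{thm:gain} recovers the analog gain bound when $\beta=0$. The next result identifies the structure needed to recover the analog trajectories.

\begin{definition}
System \eqref{eq:sys} is \emph{emulable} if, for all $\Delta,T,\delta>0$, there is a local ETM with a positive MIET having the following property. If $\hat y^0=0$, and $|\nu|\le\Delta$ and $|x^\circ|\le\Delta$ on $[0,T]$, then $x$ exists on $[0,T]$ and $|x-x^\circ|\le\delta$ there.
\end{definition}

\begin{theorem}\label{thm:add}
Suppose $F=F(x,v,\hat y)$, so that noise enters only through the network. Then \eqref{eq:sys} is emulable if and only if there are continuous maps $f_0,\dots,f_N$ with
\begin{equation}\label{eq:add}
F(x,v,\hat y)=f_0(x,v)+\sum_{i=1}^Nf_i(x,\hat y_i).
\end{equation}
In that case the rule \eqref{eq:flow}, \eqref{eq:rule} with polynomial $\psi_i$ suffices.
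\end{theorem}

\section{Case studies}\label{sec:cases}
\subsection{Lipschitz nonlinear systems}
\begin{proposition}
Let $F$ and $g$ be globally Lipschitz and vanish at the origin, and let $\A=\{0\}$. Suppose $V$ is twice continuously differentiable with bounded Hessian, $V(0)=0$, and for some $\mu>0$,
\[
V(x)\ge\mu|x|^2,\qquad\ip{\nabla V}{f(x,\nu)}\le-\mu|x|^2-|z|^2+\gamma^2|\nu|^2 .
\]
Then Assumption~\ref{ass} holds with $\psi$ the identity and $\lambda=0$. If $F=f_0(x,\nu)+B\psi(\hat y)$ with a constant matrix $B$ and continuously differentiable $1$-Lipschitz maps $\psi_i$, it holds for this $\psi$ with $\beta=0$.
\end{proposition}
\begin{proof}
Take $H=\frac\mu2|x|^2$. In both cases $|\nabla V|$, $|f|$ and $|F-f|$ are bounded by multiples of $|x|$, $|x|+|\nu|$ and $|e|$, respectively. In the first case, Young's inequality gives $\ip{\nabla V}{F-f}\le H+\beta|e|^2$ for some $\beta$. In the second, $F-f=Be$ and we take $\lambda=B^\top\nabla V$. Items i) and iii) follow from the same bounds and the boundedness of $\partial\lambda$ and $\partial(\psi\circ g)$.
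\end{proof}

\subsection{Linear output feedback}
For \eqref{eq:lin}, let $\Pi(\sigma):=(\sigma I-A_c)^{-1}B(1+\sigma/a)$. This transfer matrix is proper and stable.

\begin{proposition}
Use \eqref{eq:flow}, \eqref{eq:rule} in \eqref{eq:lin}, with $\psi$ the identity, $c=0$ and any $a>0$. If $\kappa:=\sqrt{10}\,\eps\|C\Pi\|_{H_\infty}<1$, then
\[
\|x-x^\circ\|_{2,T}\le\frac{\sqrt{10}\,\eps\|\Pi\|_{H_\infty}}{1-\kappa}\,\|Cx^\circ+w\|_{2,T}.
\]
\end{proposition}
\begin{proof}
The filter from $\tilde y$ to $r$ has gain one, so \eqref{eq:U} gives $\|\zeta\|_{2,T}\le\sqrt{10}\|\tilde y\|_{2,T}$. By \eqref{eq:small}, $x-x^\circ=\eps\Pi\zeta$. Substitute $\tilde y=Cx^\circ+w+\eps C\Pi\zeta$.
\end{proof}

Hence the $\Lp_2$-gain from $\nu$ to any linear function of $x$ exceeds the analog $H_\infty$ norm by $O(\tau^{1/4})$ at most. When $d=2$, the rule \eqref{eq:rule} itself attains the optimal order of $\G_2$.

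\subsection{Consensus for multi-agent systems}
As in \cite{SPH}, consider $\dot x=-L\hat y$ and $\tilde y=x+w$, where $L$ is the symmetric Laplacian of a connected undirected graph with $N\ge2$. Assumption~\ref{ass} holds for the consensus set with $\psi$ the identity and
\[
V=\tfrac12x^\top Lx,\quad z=\tfrac12Lx,\quad H=|z|^2,\quad\gamma^2=\tfrac12\|L\|^2,\quad\lambda=-L^2x,\quad\beta=0 .
\]
In addition, the effect of sampling has a bound that does not depend on the size or connectivity of the graph.

\begin{proposition}
Use \eqref{eq:flow}, \eqref{eq:rule} with $c=0$, $a\ge10\|L\|$ and any $\eps\in(0,\frac12]$. If $x(0)=\hat y^0$ lies in the consensus set, then $\|x-x^\circ\|_{2,T}\le6\eps\|w\|_{2,T}$ for all $w\in\PC$ and $T\ge0$.
\end{proposition}
\begin{proof}
All signal norms are $\|\cdot\|_{2,T}$. On an eigenspace of $L$ with eigenvalue $\mu$, the transfer function from $w+e$ to $\dot x$ is $-\mu\sigma/(\sigma+\mu)$. Thus $6a^{-2}\|\dot x\|^2\le0.12(\|w\|^2+\|e\|^2)$. Sum \eqref{eq:Z} over the agents with $\bar s_i=x_i$, and integrate. This gives $\frac3{32}\|\zeta\|^2\le3.12\|w\|^2$, so $\|\zeta\|\le6\|w\|$. The transfer function from $\zeta$ to $x-x^\circ$ is $-\eps\mu(1+\sigma/a)/(\sigma+\mu)$, whose gain is at most $\eps$.
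\end{proof}

\section{Conclusions}\label{sec:end}
Under Assumption~\ref{ass}, suitably timed raw samples give a finite $\Lp_2$-gain from measurement noise together with a global MIET. For stable linear loops and $2\le p\le\infty$, the unavoidable deviation from the analog loop has order $\tau^{1/(q+d)}$. The results assume zero-order holds, instantaneous transmissions and continuous monitoring at the sensors, and the constants have not been optimized. Delays, other holding functions and the sharp rates for $p<2$ remain open.

\section*{Appendix: Proofs}
A time is \emph{waiting} for a sensor if less than $\tau$ has elapsed since its last transmission. We write $\mathcal W$ for the set of waiting times and $\mathbf 1_{\mathcal W}$ for its indicator.

\subsection*{A. Proof of Lemma~\ref{lem:key}}
Rescale time so that $a=1$. On $[t_k,t_{k+1})$ put $\phi:=\max\{0,1-(t-t_k)/\tau\}$, and define
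\[
U:=\tfrac12|\zeta|^2+\tfrac\eps4\ip\zeta h+\tfrac{\eps^2}4\Big(|h|^2+\phi\big(\tfrac12|\zeta|^2+|h|^2\big)\Big).
\]
The bounds on $U$ follow from $\frac\eps4|\zeta||h|\le\frac18|\zeta|^2+\frac{\eps^2}8|h|^2$ and $\eps\le\frac12$. At a jump, $h$ becomes $r$ and $\phi$ goes from $0$ to $1$. Hence $U^+-U=\frac{\eps^2}4(\Psi-c)\le-\eps^2c/4$.

During flow, $\dot h=-r$ and $\dot\phi=-4\eps^{-4}\mathbf 1_{\mathcal W}$. Therefore $\dot U=-|\zeta|^2+Q_1+\frac14Q_2$, where
\begin{align*}
Q_1&:=\tfrac1\eps\ip\zeta e-\eps^{-2}\mathbf 1_{\mathcal W}\big(\tfrac12|\zeta|^2+|h|^2\big),\\
Q_2&:=|h|^2-\big(1+2\eps^2(1+\phi)\big)\ip hr-\eps(1-\phi)\ip\zeta h-\eps(1+\phi)\ip\zeta r-\eps^2\phi|\zeta|^2 .
\end{align*}
We claim that $Q_1\le\frac12|\zeta|^2-|h|^2+2|r|^2+c$. Outside $\mathcal W$ this holds because $\Psi>0$. On $\mathcal W$ it follows from $\frac1\eps\ip\zeta{h-r}\le\frac3{8\eps^2}|\zeta|^2+|h|^2+2|r|^2$ and $\eps^{-2}\ge4$. Next, using $2|h||r|\le\frac34|h|^2+\frac43|r|^2$,
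\[
Q_2\le|h|^2+2|h||r|+\tfrac12|\zeta||h|+|\zeta||r|\le|\zeta|^2+2|h|^2+2|r|^2 .
\]
This proves \eqref{eq:U}.

With $\chi:=\bar s-m$ we have $r-\chi=s-\bar s$. In the original time scale,
\[
\tfrac1a\tfrac{d}{dt}|\chi|^2=\tfrac2a\ip\chi{\dot{\bar s}}-2\ip\chi r\le\tfrac2{a^2}|\dot{\bar s}|^2-\tfrac12|\chi|^2-|r|^2+|s-\bar s|^2 .
\]
Add three times this inequality to \eqref{eq:U}. Since $Z\le|\zeta|^2+\frac14|h|^2+3|\chi|^2$ and $|e|^2\le2|h|^2+2|r|^2$, we obtain \eqref{eq:Z}. \qed

\subsection*{B. Proof of Theorem~\ref{thm:gain}}
Apply Lemma~\ref{lem:key} to each sensor with $\bar s_i=\psi_i(g_i(x))$, and let $Z$ be the sum of the resulting functions. Then $|s-\bar s|\le|w|$, $|\dot{\bar s}|^2\le K\Theta$ and $|\zeta|^2\le\frac83Z$. Define
\[
\mathcal V:=V(x)-\tfrac\eps a\ip{\lambda(x)}\zeta+\tfrac\rho aZ .
\]
Since $|\lambda||\zeta|\le V+\frac23KZ$, we have
\begin{equation}\label{eq:sand}
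\tfrac12\big(V+\tfrac\rho aZ\big)\le\mathcal V\le\tfrac32\big(V+\tfrac\rho aZ\big).
\end{equation}
Also, $\mathcal V(0^-)\le V(x(0))+3\rho e_0^2/a$, and $\mathcal V$ does not increase at jumps.

By \eqref{eq:flow}, the derivative of the middle term of $\mathcal V$ cancels $\ip\lambda e$ in item ii). Hence
\begin{align*}
\dot{\mathcal V}\le{}&-H-|z|^2+\gamma^2|\nu|^2+\beta|e|^2+\eps\ip{\lambda-\dot\lambda/a}{\zeta}\\
&+\rho\big(-\tfrac14Z-\tfrac18|e|^2+3|w|^2+\tfrac{6K}{a^2}\Theta+Nc\big).
\end{align*}
By item iii) and $a\ge1$, the inner product is at most $2\sqrt{K\Theta}\,|\zeta|\le K\Theta+\frac83Z$. We collect coefficients, using $6K/a^2\le\frac1{16}$:
\begin{itemize}
\item that of $|e|^2$ is at most $\beta+K\eps-\rho/16\le0$;
\item that of $Z$ is $\frac83\eps-\rho/4\le-\rho/8$;
\item the terms in $\Theta$ contribute at most $3K\eps+96K\beta/a^2$ to that of $H+|\nu|^2$.
\end{itemize}
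Finally, $3\rho|w|^2\le48\beta|w|^2+96K\eps|\nu|^2$. Therefore
\[
\dot{\mathcal V}\le-(1-\theta)H-\tfrac\rho8Z-|z|^2+(\gamma^2+\theta)|\nu|^2+48\beta|w|^2+\rho Nc .
\]
Integration gives \eqref{eq:L2}. By item i) and \eqref{eq:sand}, $(1-\theta)H+\frac\rho8Z\ge\tilde\alpha(\mathcal V)$ for some $\tilde\alpha\in\mathcal K_\infty$, so the usual comparison argument \cite{SW} gives \eqref{eq:ISS}. If $\A$ is compact, \eqref{eq:ISS} excludes finite escape. If $F$ is globally Lipschitz, there is no escape between transmissions, and these do not accumulate. \qed

\subsection*{C. Proof of Theorem~\ref{thm:rate}}
We write $X\lesssim Y$ if $X\le kY$ for a constant $k$ depending only on $p$ and the system. We first study a single signal $s$, with held value $\hat s$, error $e=\hat s-s$ and integrated error $E(t):=\int_0^te$.

\subsubsection*{1) Upper bound}
Define $R$ by $\tau=R^{q+d}/300$, and assume that $R$ is small. If $d=1$, the signal $s$ is scalar. If $d=2$, it may have any dimension. Put $\Phi(E):=(|E|^2+R^2)^{1/2}$. The \emph{basic rule} transmits as soon as $\tau$ has elapsed since the last transmission and
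\begin{align}
&|E|\ge R\ \text{ and }\ \operatorname{sgn}(E)\,e\ge R(1+s^2) &&\text{if }d=1,\label{eq:b1}\\
&\ip{\nabla\Phi(E)}{e}+R|\hat s|^2\ge R(1+2|s|^2) &&\text{if }d=2.\label{eq:b2}
\end{align}

\begin{lemma}\label{lem:epoch}
Let $T\le1$, $\|s\|_{p,T}\le1$ and $|\hat s(0^-)|\le6/R$. The time of the last transmission before $0$ is arbitrary. Under the basic rule, $|E|\lesssim R$ and $|\hat s|\le6/R$ on $[0,T)$. If $T=1$, then $|\hat s(1^-)|\le3/R$.
\end{lemma}
\begin{proof}
Note that $\|s\|_{2,T}\le1$, and that $\int_I|s|\le|I|^{1/q}$ for every measurable $I\subset[0,T]$ with measure $|I|$.

\emph{Case $d=2$.} At a transmission, $2R|s|^2-|s|\le R|\hat s|^2+|\hat s|$. It follows that $\hat s$ cannot leave the ball of radius $k/R$ about the origin, for any $k\ge2$.

Fix $t<T$ and put $P:=1+\int_0^t|\hat s|^2$. Let $s_0:=\hat s(0^-)$, let $s_1,s_2,\dots$ be the values transmitted in $[0,t]$, and put $\Sigma:=\sum_{k\ge0}(1+|s_k|^2)$. The function
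\[
Y:=\ip{\nabla\Phi(E)}{\hat s}+R|\hat s|^2
\]
satisfies $Y(0^-)\le36/R$ and $Y\ge-1/(4R)$. By \eqref{eq:b2}, transmission $k$ lowers $Y$ by at least $R(1+|s_k|^2)$. The Hessian of $\Phi$ has norm at most $1/R$, so the total increase of $Y$ during flow is at most $R^{-1}\int_0^t|e||\hat s|\le3P/(2R)$. Together with $1+|s_0|^2\le37/R^2$, this gives
\[
\Sigma\le75P/R^2,\qquad\text{so}\qquad\tau\Sigma\le R^qP/4 .
\]
Outside $\mathcal W$ we have $\dot\Phi+R|\hat s|^2\le R(1+2|s|^2)$. On $\mathcal W$ we have $\dot\Phi+R|\hat s|^2\le|s|+1+|\hat s|^2$, because $R\le\frac34$. Each value $s_k$ is held for a waiting time of at most $\tau$. Integrating, and using $1\le q\le2$ and $P\ge1$,
\[
\Phi(E(t))+RP\le5R+(\tau\Sigma)^{1/q}+\tau\Sigma\le5R+\tfrac12RP+\tfrac14RP .
\]
Hence $|E(t)|\le5R$ and $P\le20$. If $T=1$, the latter bound shows that $|\hat s|\le5\le3/R$ at some time, and $\hat s$ then remains in the ball of radius $3/R$.

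\emph{Case $d=1$.} At a transmission, $Rs^2-|s|\le|\hat s|$. By induction, every transmitted value satisfies $|s|\le3/R$.

By symmetry it suffices to bound $E$ from above. Consider an interval $[t',t]\subset[0,T)$ with $E(t')=R$ and $E\ge R$ throughout. Let $s_0$ be the value held just before $t'$, and let $s_1,\dots,s_J$ be the values transmitted in $[t',t]$. By \eqref{eq:b1}, $s_{k-1}\ge s_k+R(1+s_k^2)$. The intervals
\[
I_k:=\big(s_k,\ s_k+R(1+s_k^2)\big),\qquad k=1,\dots,J,
\]
are therefore disjoint subsets of $[-6/R,6/R]$. For $u\in I_k$ we have $|u|\le1+4|s_k|$, so $1+u^2\le18(1+s_k^2)$. Integrating $(1+u^2)^{-1}$ and $(1+u^2)^{-1/2}$ over these intervals gives
\[
J\le18\pi/R,\qquad\sum_{k=0}^J|s_k|\lesssim R^{-1}\log(1/R).
\]
If $q>1$, this yields $\tau\sum_{k=0}^J|s_k|\lesssim R$. If $q=1$, the same holds, because then $|s_k|\le1$ for $k\ge1$. Outside $\mathcal W$ we have $\dot E\le R(1+s^2)$. Thus
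\[
E(t)\le3R+\big((J+1)\tau\big)^{1/q}+\tau\sum_{k=0}^J|s_k|\lesssim R .
\]
For the last claim, it remains to consider $T=1$ with no transmission. Then $|\hat s|\le|E(1)|+1\le3/R$.
\end{proof}

We next remove the restrictions on the horizon and on the size of $s$. For $T>0$ and integers $0\le k<T$, let $\mathcal E_k$ be the maximum of $|\int_k^te|$ over $k\le t\le\min\{k+1,T\}$.

\begin{lemma}\label{lem:double}
There is a causal rule with MIET $\tau$ such that, for $\hat s(0^-)=0$, all $s\in\PC$ and all $T>0$, we have $\|(\mathcal E_k)\|_{\ell_p}\lesssim R(1+\|s\|_{p,T})$.
\end{lemma}
\begin{proof}
Divide time into possibly empty epochs $[T_j,T_{j+1})$ with scales $S_j$, starting from $T_0=0$ and $S_0=1$. In epoch $j$, apply the basic rule to $s/S_j$, with $E$ reset to zero. The held value and the timer are not reset. Let $t$ be the first time from $T_j$ on at which $\int_{T_j}^t|s|^p=S_j^p$, or $|s(t)|\ge S_j$ if $p=\infty$. If $t<T_j+1$, set $T_{j+1}=t$ and $S_{j+1}=2S_j$. Otherwise set $T_{j+1}=T_j+1$ and $S_{j+1}=S_j/2$.

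Halvings are at least one time unit apart and $s$ is locally bounded, so epochs do not accumulate. By induction, Lemma~\ref{lem:epoch} applies in each epoch; its last claim supplies the hypothesis on $\hat s$ after a halving. The integrated error within epoch $j$ is thus $\lesssim RS_j$.

Consider only epochs that start before $T$. Put $b_j:=S_j$ if epoch $j$ ends before $T$ with a doubling, and $b_j:=0$ otherwise. Then $\|(b_j)\|_{\ell_p}\le\|s\|_{p,T}$ and $S_{j+1}\le S_j/2+2b_j$. Hence $\|(S_j)\|_{\ell_p}\le2+4\|s\|_{p,T}$.

The epochs contributing to $\mathcal E_k$ are the one containing $k$ and those starting in $(k,k+1)$. At most one halving separates them, so their scales sum to at most four times the largest. Each epoch contributes to at most two values of $k$. The claim follows.
\end{proof}

Let each sensor with $B_i\ne0$ apply Lemma~\ref{lem:double} to the orthogonal projection $s_i$ of $\tilde y_i$ onto $(\ker B_i)^\perp$. The other sensors stay silent. The deviation $\xi:=x-x^\circ$ satisfies
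\begin{equation}\label{eq:xi}
\dot\xi=A_c\xi+\sum_iB_i(\hat y_i-\tilde y_i),\qquad\xi(0)=0,
\end{equation}
and $B_i(\hat y_i-\tilde y_i)=B_ie_i$. Integrate by parts on each unit interval in the variation-of-constants formula. For some $\mu>0$ and all $t<T$, this gives $|\xi(t)|\lesssim\sum_i\sum_{k\le t}\exp(-\mu(t-k))\,\mathcal E_{k}^{i}$. By Young's convolution inequality, and since $\tilde y=Cx^\circ+C\xi+w$,
\[
\|\xi\|_{p,T}\lesssim R(1+\|\tilde y\|_{p,T})\lesssim R(1+\|\nu\|_{p,T}+\|\xi\|_{p,T}).
\]
For small $R$ the last term can be absorbed on the left. Thus $\G_p\lesssim R$, which is item i).

\subsubsection*{2) Lower bound}
Now define $R$ by $\tau=400R^{q+d}$, assume $R\le1/30$, and put $M:=R^{1-q}\ge1$.

\begin{lemma}\label{lem:adv}
For every causal rule with MIET $\tau$ for signals in $\R^d$, with $\hat s(0^-)=0$, there is $s\in\PC$ such that $\|s\|_{p,2}\le4$, $|E|\le5R$ on $[0,2]$, and $|E|\ge R$ on $[1,2]$.
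\end{lemma}
\begin{proof}
We build $s$ piece by piece. An \emph{offer} is a prescribed continuation of $s$, followed up to and including the first transmission under it. If that transmission occurs at $t_k$, we keep $s=s(t_k)$ on $[t_k,t_k+\tau/2)$. We then make a \emph{push}, choosing $s$ so that $e=2Mu$ on $[t_k+\tau/2,t_k+\tau)$ for a unit vector $u$. By causality this does not alter the transmissions up to $t_k$, and the MIET excludes new ones. The next offer starts at $t_k+\tau$. At some time $T\le1$ we \emph{stop}, setting $s\equiv\hat s(T^-)$ from then on. After that $E$ is constant, whatever the rule does.

\emph{Case $d=1$.} Each offer is the constant $\hat s-2R$, where $\hat s$ is the value held at its start, and $u=1$. Offers increase $E$ at rate $2R$, and each push adds $M\tau=400R^2\ge2R\tau$. Hence $E(t)\ge2R(t-\tau)$, and $E$ reaches $R$ at a time $T\le\frac12+\tau<1$, at which we stop. There are at most $1+1/(400R)$ transmissions before $T$, so all offers and held values lie in $[-1,0]$.

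\emph{Case $d=2$.} Identify $\R^2$ with $\mathbb C$ and start with $s\equiv1$. If there is no transmission in $[0,R)$, stop at $T=R$, where $|E|=R$. Otherwise let $t_1<R$ be the first transmission, keep $s=1$ until $t_1+\tau$, and put $X(t):=\mathrm iR+E(t)-E(t_1)$ for $t\ge t_1$. Just before $t_1+\tau$,
\begin{equation}\label{eq:inv}
|\hat s|=1,\qquad\hat s\perp X,\qquad|X|\ge R .
\end{equation}
From a state satisfying \eqref{eq:inv}, offer $s=\pm\mathrm iX/|X|$, where $\dot X=\hat s-s$ and the sign is fixed so that $s=-\hat s$ initially. The function $Y:=\ip X{\hat s}$ starts from zero and satisfies
\[
\tfrac d{dt}|X|^2=2Y,\qquad\dot Y=1-\ip s{\hat s}\ge0 .
\]
Thus $|X|$ does not decrease, and the offer is defined for all times. We have $\dot Y\ge1$ until $\ip s{\hat s}$ first vanishes. At that moment $\hat s$ is parallel to $X$, so $Y=|X|\ge R$. An offer of duration $\ell$ therefore raises $|X|^2$ by at least
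\begin{equation}\label{eq:raise}
2\int_0^\ell\min\{t,R\}\,dt .
\end{equation}
After a transmission at $t_k$, push with $u=X(t_k)/|X(t_k)|$. The transmitted value is a unit vector orthogonal to $u$. Hence \eqref{eq:inv} holds again, and the push raises $|X|$ by $M\tau=400R^3$.

We claim that $|X|$ reaches $3R$ by time $1$. Suppose not, and let $\ell_1,\dots,\ell_J$ be the durations within $[0,1]$ of the offers started before time $1$. The completed pushes give $(J-1)400R^3<2R$, so
\[
J<1+\frac1{200R^2}<\frac1{160R^2}.
\]
The time outside offers is at most $R+(J+1)\tau\le4R$, so $\sum_j\ell_j\ge\frac12$. The total increase of $|X|^2$ is less than $8R^2$. By \eqref{eq:raise}, each $\ell_j$ is thus less than $5R$, and then \eqref{eq:raise} is at least $\ell_j^2/5$. The Cauchy--Schwarz inequality gives
\[
8R^2>\frac15\sum_j\ell_j^2\ge\frac1{20J}>8R^2,
\]
a contradiction. We stop at the first time $T$ with $|X|=3R$. Since $|X-E|\le2R$, we have $|E(T)|\ge R$, and $|E|\le5R$ throughout.

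In both cases $|s|\le1$ outside pushes and $|s|\le1+2M$ during them. The pushes last at most $R/M$ in total. Hence $\|s\|_{p,2}\le2+2M(R/M)^{1/p}=4$.
\end{proof}

Fix any ETM. Choose a sensor $i$ and a matrix $O$ with $d$ columns such that $B_iO$ is injective. For $\Lambda>0$, prescribe $\tilde y_i=\Lambda Os$, $\tilde y_j=0$ for $j\ne i$, and $v=0$. The transmissions of sensor $i$ then define a causal rule for $s$. Take the signal $s$ given by Lemma~\ref{lem:adv}. These measurements are realized by the noise $w:=\tilde y-Cx$, where $x$ solves \eqref{eq:lin} with this expression substituted for $w$.

Since $\hat y_i=\Lambda O(s+\dot E)$, the variable $x-\Lambda B_iOE$ solves a fixed linear equation driven by $\Lambda s$ and $\Lambda E$. Hence $|x|\lesssim\Lambda$ on $[0,2]$, and $\|\nu\|_{p,2}\lesssim\Lambda$. Integrating \eqref{eq:xi} gives
\[
\Lambda B_iOE(t)=\xi(t)-A_c\int_0^t\xi ,
\]
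so $\Lambda R\lesssim\|\xi\|_{p,2}$. Letting $\Lambda\to\infty$ removes the constant $b$ and yields $R\lesssim\G_p$, which is item ii).

\subsubsection*{3) Time-triggered mechanisms}
Let sensor $i$ transmit at $t_1$, and choose $y_0$ with $B_iy_0\ne0$. Choose $T>t_1$ such that no sensor transmits in $(t_1,T]$. Let $w_i=\Lambda y_0$ on $[t_1,t_1+\eta)$, and let $\nu$ vanish otherwise. As $\eta\to0$, we have $\|\nu\|_{p,T}\to0$ and $x^\circ\to0$ uniformly on $[0,T]$. Meanwhile $x$ converges uniformly on $[t_1,T]$ to $\Lambda\int_{t_1}^t\exp(A(t-u))B_iy_0\,du$, which is not identically zero. Since $\Lambda$ is arbitrary, $\G_p=\infty$. \qed

\subsection*{D. Proof of Theorem~\ref{thm:add}}
\emph{Sufficiency.} Fix $\Delta$, $T$, $\delta\le1$ and $\eta>0$. Let $\mathcal X$ be the ball $|x|\le\Delta+1$. Let $\mathcal Y_i$ be a closed ball containing $0$ and all $g_i(x)+w_i$ with $x\in\mathcal X$ and $|w_i|\le\Delta$. By the Weierstrass theorem, there are a polynomial matrix $G_i$ and a vector of monomials $\psi_i$ with $|f_i(x,y)-G_i(x)\psi_i(y)|\le\eta$ on $\mathcal X\times\mathcal Y_i$. Use \eqref{eq:flow}, \eqref{eq:rule} with these $\psi_i$, $a=1$ and $c=0$.

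While $x\in\mathcal X$, both $\tilde y_i$ and $\hat y_i$ lie in $\mathcal Y_i$, so $\dot x$ and $r_i$ are bounded independently of $\eps$. The same holds for $\zeta_i$, because \eqref{eq:U} implies $\dot U_i\le-\frac14U_i+\frac52|r_i|^2$. By \eqref{eq:add} and \eqref{eq:small}, $\dot x-f(x,\nu)$ is within $2N\eta$ of $\eps\sum_iG_i(x)(\zeta_i+\dot\zeta_i)$. Integration by parts and Gronwall's inequality give
\[
|x(t)-x^\circ(t)|\le(2N\eta T+k_\eta\eps)\exp(\ell T).
\]
Here $k_\eta$ does not depend on $\eps$, and $\ell$ is a Lipschitz constant of $f(\cdot,\nu)$ on $\mathcal X$ for $|\nu|\le\Delta$. Choose $\eta$ and then $\eps$ so that the right-hand side is less than $\delta$. Then $x$ cannot leave $\mathcal X$ on $[0,T]$, and the claim follows.

\emph{Necessity.} Fix $x(0)=x_0$ and a sensor $i$. Write $F=F(x,y,o)$, where $y$ is the argument belonging to sensor $i$, and $o$ collects $v$ and the arguments of the other sensors. Fix values $y^0,y^1,o^0,o^1$, and put $F_{\iota\kappa}(x):=F(x,y^\iota,o^\kappa)$. Let $\pi_j(t):=\lfloor2^jt\rfloor\bmod2$.

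In experiment $(j,k)$, prescribe $\tilde y_i=y^{\pi_j}$, and prescribe $o^{\pi_k}$ for $v$ and the other measurements. This determines $\hat y$, a solution $x^{jk}$ of \eqref{eq:sys}, and the noise $w=\tilde y-g(x^{jk})$ that realizes it. The analog solution then obeys
\[
\dot x^\circ=F\big(x^\circ,v,\tilde y+g(x^\circ)-g(x^{jk})\big),
\]
in the original order of the arguments. Let $\bar x^{jk}$ solve $\dot{\bar x}=F(\bar x,y^{\pi_j},o^{\pi_k})$ from $x_0$. The prescribed and held values range over a fixed finite set. We can therefore choose $T$ and $\Delta$, independently of the ETM and of $(j,k)$, such that all these solutions stay within distance one of $x_0$ on $[0,T]$, and $|\nu|,|x^\circ|\le\Delta$ there.

Take a local ETM that achieves accuracy $\delta$. Gronwall's inequality, applied to $x^\circ-\bar x^{jk}$, gives $|x^{jk}-\bar x^{jk}|\le k_0\delta$ with $k_0$ independent of $\delta$, $j$ and $k$. By locality, $\hat y_i$ depends only on $j$, and the other held signals depend only on $k$. Because of the MIET, the signals $\hat y_i$ have uniformly bounded variation on $[0,T]$. They therefore converge in $\Lp_1$ along a subsequence. For $j<k$ in this subsequence and $j\to\infty$, Gronwall's inequality gives $x^{jk}-x^{kk}\to0$ uniformly.

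For $j<k$, each of the four values of $(\pi_j,\pi_k)$ occupies a quarter of every period of $\pi_j$. By averaging, $\bar x^{kk}$ and $\bar x^{jk}$ converge uniformly to the solutions from $x_0$ of
\[
\dot x=\tfrac12(F_{00}+F_{11})(x)\qquad\text{and}\qquad\dot x=\tfrac14(F_{00}+F_{01}+F_{10}+F_{11})(x),
\]
respectively. These solutions differ by at most $2k_0\delta$ for every $\delta$, so they coincide. Comparing their derivatives at $t=0$ gives $F_{11}-F_{01}=F_{10}-F_{00}$ at $x_0$.

Thus, for every $x$ and $i$, the increments of $F$ in $\hat y_i$ do not depend on $v$ or on the other sensors. Setting $\hat y_1,\dots,\hat y_N$ to zero one at a time gives \eqref{eq:add}. \qed

\end{document}
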